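# Tensor Canonical Correlation Analysis in High Dimensions: The Noise Edge and the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor canonical correlation analysis (TCCA) restricts canonical directions to rank-one tensors, so that it can be used when the sample size is far below the number of entries. We study Gaussian tensors of any order whose side lengths are proportional to the sample size. For independent views, we prove that the largest sample correlation converges to an explicit constant, a tensor analogue of the Wachter edge. For correlated views, we find the exact correlation at which recovery of the loadings becomes possible, and the best achievable accuracy. In contrast to vector data, this accuracy jumps at the threshold. TCCA with a norm constraint succeeds at every correlation above the threshold. For stronger signals we also obtain the exact accuracy of unconstrained TCCA, which is strictly suboptimal.

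## 1 Introduction

Canonical correlation analysis (CCA) looks for the most correlated linear summaries of two views of the same objects. If each view is a $d_1\times\dots\times d_m$ array, CCA on the vectorized data needs more than $d_1\cdots d_m$ samples. Lee and Choi (2007) therefore restricted the directions for matrix data to rank one. Chen, Kolar and Tsay (2019) extended the method to tensors and proved that a higher-order power method converges to a stationary point. They also reported good performance with far fewer samples than features.

Their statistical guarantee concerns large samples and a good starting point, and it leaves the undersampled regime open. How large a correlation does TCCA find in pure noise? How many samples are needed to learn the loadings, and how accurate are the estimates? For vector data, random matrix theory answers these questions. For tensors there is no eigenvalue problem: the statistic is the global maximum of a non-convex, non-Gaussian random field.

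### 1.1 Main Contributions

We let $d_i/n\to\alpha_i>0$ and, as in Chen, Kolar and Tsay (2019), give both views the same shape.

First, we find the limit of the largest sample correlation under independence, for every order and all aspect ratios (Theorem 2).

Second, we find the recovery threshold and the optimal accuracy of each loading (Theorem 3). Norm-constrained TCCA attains this threshold (Theorem 4).

Finally, we find the limiting correlation and accuracy of ordinary TCCA when the true correlation is at least $4\sum_i\sqrt{\alpha_i}$ (Theorem 5).

### 1.2 Related Work

For vector data, the null law is due to Wachter (1980), the spiked limit to Bao et al. (2019), and the accuracy of the canonical variables to Bykhovskaya and Gorin (2023). Du, Hu and Lepsveridze (2026) found the recovery threshold with known covariances. These are the closest counterparts of our results. Min, Chi and Zhou (2019) and Girka et al. (2023) develop further tensor models and algorithms. Cao and Worsley (1999) and Kuriki and Takemura (2001) give tail approximations for related fields in fixed dimension. We know of no exact high-dimensional limit for TCCA.

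More is known about a single tensor with additive Gaussian noise. Lesieur et al. (2017) and Jagannath, Lopatto and Miolane (2020) found its discontinuous recovery threshold. Ground states and free energies are treated by Subag (2017) and, for general products of spheres, by Chen and Mourrat (2026). These results concern Gaussian fields and do not cover a sample correlation.

We borrow several ideas. Using Gordon's inequality at the exponential scale follows Stojnic (2013). Studying a null model through an undetectable planted one is quiet planting (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). Our divergence bound adapts the cavity scheme of Aizenman, Sims and Starr (2003), with weak side information as in Montanari (2008). Our construction of loadings uses the conditioning method of Bolthausen (2014).

### 1.3 Organization of the paper

Section 2 introduces the model and standard tools. Sections 3 and 4 state the results, and Section 5 states the three estimates behind them. All proofs are in the appendices.

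## 2 Preliminaries

### 2.1 Notation

Fix $m\ge2$ and put $A=\sum_i\alpha_i$ and $R_0=\sum_i\sqrt{\alpha_i}$. We write w.h.p. for "with probability tending to one", and $\wedge$ for the minimum. Let
$$L(x)=-\log(1-x)-x,\qquad \ell(x)=\tfrac12(x^2-1)-\log x .$$
For $t>0$, let $a_i(t)>0$ solve $a_i(a_i+t)=\alpha_i$, and put
$$q_i(t)=\frac{t}{t+a_i},\qquad \chi_i(t)=\frac{a_i}{t+2a_i},\qquad R(t)=\sum_i a_i,\qquad \chi(t)=\sum_i\chi_i .$$
Direct calculation gives
$$a_i^2=\alpha_i(1-q_i),\quad \alpha_iq_i=ta_i,\quad \frac{\alpha_iq_i^2}{1-q_i}=t^2,\quad \chi_i=\frac{1-q_i}{2-q_i}=-a_i',\quad \frac{d\log q_i}{d\log t}=2\chi_i. \tag{1}$$

### 2.2 Tensor Canonical Correlation Analysis

We observe $n$ pairs $(\mathcal X_{1j},\mathcal X_{2j})$ of $d_1\times\dots\times d_m$ tensors. A set of loadings $\sigma=(U_{si})$ consists of unit vectors $U_{si}\in\mathbb R^{d_i}$, for views $s=1,2$ and modes $i\le m$. Write
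$$\mathcal U_s=U_{s1}\circ\dots\circ U_{sm},\qquad Z_s(\sigma)=n^{-1/2}\big(\langle\mathcal U_s,\mathcal X_{sj}\rangle\big)_{j\le n}.$$
The sample correlation is $\rho_n(\sigma)=\cos\angle(Z_1,Z_2)$. TCCA computes its supremum $\hat\rho_n$ over all $\sigma$ with nonzero scores.

Under $\mathbb P_\rho$, $0\le\rho<1$, the true loadings $\sigma^*$ are uniformly distributed. Given $\sigma^*$, the pairs are i.i.d. centered Gaussian, with identity covariance in each view and cross-covariance $\rho\operatorname{vec}(\mathcal U_1^*)\operatorname{vec}(\mathcal U_2^*)^\top$. For $m=2$, this is the whitened Gaussian form of the probabilistic model of Chen, Kolar and Tsay, with invertible loading matrices and one shared latent entry.

TCCA is invariant under invertible transformations of each mode. Theorems 2 and 5 therefore hold for any nonsingular Kronecker covariances, with accuracy measured after whitening.

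### 2.3 Gaussian Tools

**Lemma 1** (Gordon, 1985). *Let $X_{ab},Y_{ab}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{ab}X_{a'b'}\ge\mathbb EY_{ab}Y_{a'b'}$, with equality when $a=a'$. Then for every continuous $\lambda_{ab}$,*
$$\mathbb P\big(\min_a\max_b(X_{ab}+\lambda_{ab})\le0\big)\le\mathbb P\big(\min_a\max_b(Y_{ab}+\lambda_{ab})\le0\big).$$

We also use the entropy inequality
$$\mathbb P(E)\log\frac1{\mathbb P_0(E)}\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2. \tag{2}$$
Finally, by Gaussian concentration, if $\mathbb P_0(E)\ge e^{-o(n)}$, then the $\varepsilon\sqrt n$-neighborhood of $E$ has $\mathbb P_0$-probability at least $1-e^{-cn}$ for some $c=c(\varepsilon)>0$ and large $n$.

## 3 Tensor Canonical Correlation under Independence

For $p\in[0,1]^m$ with $\sum_i\sqrt{p_i}\le1$, define
$$K(p)=\sum_i\alpha_i\log\frac{\alpha_i}{p_i}+(1-A)\log\frac{1-A}{1-\sum_ip_i},\qquad \Psi(p)=\arccos e^{-K(p)}+2\arcsin\sum_i\sqrt{p_i}.$$

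**Theorem 2.** *Under $\mathbb P_0$, $\hat\rho_n$ converges in probability to*
$$r_*=\begin{cases}\sin\big(\min_p\Psi(p)\big),&A<1/2,\\ 1,&A\ge1/2.\end{cases}$$
*Deviations of fixed size have exponentially small probability. If $A<1/2$, then $2\sqrt{A(1-A)}<r_*<1$.*

The lower bound $2\sqrt{A(1-A)}$ is the Wachter edge for vectors of dimension $\sum_id_i$. Thus TCCA overfits strictly more than vector CCA with the same number of parameters, although both reach correlation one at $n\approx2\sum_id_i$. For $d\times d$ matrices and $n=100d$, the two edges are about $0.35$ and $0.28$.

## 4 Recovery of the Canonical Loadings

### 4.1 The Threshold

Let $\mathrm{Acc}_i=\sup\mathbb E\langle\hat U,U^*_{1i}\rangle^2$, the supremum being over all unit-vector estimators. It is the same for the second view. Define
$$\rho_c^2=\inf_{q\in(0,1)^m}\frac{1-\exp\big(-2\sum_i\alpha_iL(q_i)\big)}{\prod_iq_i^2},\qquad g(t)=\frac{t^2}{(1+t^2)\prod_iq_i(t)^2},$$
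$$F_\rho(q)=-\tfrac12\log\Big(1-\rho^2\prod_iq_i^2\Big)-\sum_i\alpha_iL(q_i).$$
Then $0<\rho_c\le1$, with $\rho_c<1$ whenever $A<1/2$.

**Theorem 3.** *For every $\rho\in[0,1)$, the divergence between the laws of the data satisfies $\mathrm{KL}(\mathbb P_\rho\|\mathbb P_0)/n\to\max_{q\in[0,1)^m}F_\rho(q)$. Moreover:*

*(a) If $\rho<\rho_c$, then $\mathrm{Acc}_i\to0$ for every $i$, and $\hat\rho_n\to r_*$ in probability.*

*(b) If $\rho>\rho_c$, the equation $g(t)=\rho^2$ has exactly two roots. With $t_\rho$ the larger one, $\mathrm{Acc}_i\to q_i(t_\rho)$. These limits stay bounded away from zero as $\rho\downarrow\rho_c$.*

For $d\times d$ matrices and $n=100d$, the accuracy jumps from $0$ to about $0.81$ at $\rho_c\approx0.279$.

### 4.2 Norm-Constrained TCCA

**Theorem 4.** *Let $\rho>\rho_c$ and $\nu=\sqrt{1+R(t_\rho)^2}$. Maximize $\rho_n(\sigma)$ subject to $\|Z_s(\sigma)\|\ge\nu-\varepsilon$ for $s=1,2$. For every sufficiently small $\varepsilon>0$ there is $\eta>0$ such that, w.h.p. under $\mathbb P_\rho$, the problem is feasible and every solution satisfies $|\langle\mathcal U_s,\mathcal U_s^*\rangle|\ge\eta$ in both views. Thresholding the optimal value distinguishes $\mathbb P_\rho$ from $\mathbb P_0$ with vanishing errors.*

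If the directions are scaled to unit sample variance, the constraint reads $\|\mathcal U_s\|_F\le1/(\nu-\varepsilon)$. It is the constrained counterpart of a ridge penalty.

### 4.3 Ordinary TCCA

**Theorem 5.** *Let $4R_0\le\rho<1$. The function*
$$\Psi_\rho(q)=\arcsin\Big(\rho\prod_iq_i\Big)+2\arcsin\sum_i\sqrt{\alpha_i(1-q_i)}$$
*has a unique maximizer $\hat q\in[0,1]^m$. Under $\mathbb P_\rho$, in probability, $\hat\rho_n\to\sin\Psi_\rho(\hat q)$, and the TCCA loadings satisfy $\langle\hat U_{si},U_{si}^*\rangle^2\to\hat q_i$. Moreover, $\rho>\rho_c$ and $\hat q_i<q_i(t_\rho)$ for every $i$.*

## 5 Three Estimates

The first estimate bounds the chance of a large correlation in noise.

**Proposition 6.** *Let $\vartheta>0$ and $0<\nu_0<\nu_1$. Choose $(\varphi,\kappa)$ in either of two ways:*

*(a) $\sin\varphi=\sum_i\sqrt{p_i}<1$ and $\kappa=K(p)/2$, where $A<1$ and all $p_i>0$;*

*(b) $\sin\varphi=\nu_0^{-1}\sum_i\sqrt{\alpha_i(1-q_i)}<1$ and $\kappa=\frac12\sum_i\alpha_iL(q_i)$, where $q\in[0,1)^m$.*

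*Then*
$$\limsup\frac1n\log\mathbb P_0\big(\exists\sigma:\ \|Z_1\|,\|Z_2\|\in[\nu_0,\nu_1],\ \angle(Z_1,Z_2)\le\vartheta\big)\le2\kappa+\log\sin\big((\vartheta+2\varphi)\wedge\tfrac\pi2\big).$$

The other two concern a larger family of models. Let $\Delta$ be a symmetric $2\times2$ matrix with equal diagonal entries and $I+\Delta\succ0$. Under $\mathbb P_\Delta$, each pair $(\langle\mathcal U_s^*,\mathcal X_{sj}\rangle)_{s=1,2}$ has law $N(0,I+\Delta)$, and all orthogonal coordinates are independent standard Gaussians. For $\mathbf q=(q_{si})$, put $\mathbf M=\operatorname{diag}(\prod_iq_{1i},\prod_iq_{2i})$ and
$$H(\mathbf q)=\tfrac12\big[\operatorname{tr}\Delta\mathbf M-\log\det(I+\Delta\mathbf M)\big],\qquad F_\Delta(\mathbf q)=H(\mathbf q)-\tfrac12\sum_{s,i}\alpha_iL(q_{si}).$$
Applying $(xx'-yy')^2\ge(x^2-y^2)(x'^2-y'^2)$ to the determinant gives
$$F_\Delta(q,q')\le\tfrac12\big[F_\Delta(q,q)+F_\Delta(q',q')\big]. \tag{3}$$
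For the model $\mathbb P_\rho$ we have $F_\Delta(q,q)=F_\rho(q)$.

**Proposition 7.** $\limsup\mathrm{KL}(\mathbb P_\Delta\|\mathbb P_0)/n\le\max F_\Delta$.

The last estimate produces loadings with prescribed scores. Let $\gamma_1,\gamma_2$ be planar vectors of length $\sqrt v$ at angle $\Theta\in(0,\pi/2)$, with Gram matrix $\Gamma$. Let $e=\gamma_1/\sqrt v$, and let $e^\perp$ be its unit normal on the side of $\gamma_2$. Given $\omega$, put $V_1=\cos\omega\,e^\perp-\sin\omega\,e$, and let $V_2$ be its mirror image in the bisector. Then $(V_1,V_2)=(\gamma_1,\gamma_2)B$, where
$$B_{11}=B_{22}=-\frac{\sin\omega+\cos\omega\cot\Theta}{\sqrt v},\qquad B_{12}=B_{21}=\frac{\cos\omega}{\sqrt v\sin\Theta}. \tag{4}$$
Put $\beta=B_{11}^2+B_{12}^2$.

**Proposition 8.** *Let $t>0$ and $\Delta=(\Gamma-I)/\prod_iq_i(t)$. Suppose that $I+\Delta\succ0$ and $(1+\beta)\chi(t)\le1$. For every $\varepsilon>0$, w.h.p. under $\mathbb P_\Delta$ there is $\sigma$ for which the Gram matrix of $(Z_1,Z_2)$ is within $\varepsilon$ of that of $(\gamma_1+R(t)V_1,\ \gamma_2+R(t)V_2)$.*

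To prove Theorem 2, we plant a correlation while lowering both variances. With the right choice, Proposition 7 shows that the planted model has divergence $o(n)$ from noise, and Proposition 8 shows that it attains the bound of Proposition 6.

## 6 Conclusion

We have found the noise edge of TCCA and the exact statistical limits of estimating its loadings. The results assume Gaussian views of equal shape and at most one canonical pair, and Theorems 3 and 4 treat $\rho$ and the marginal covariances as known. We have not determined the limit of ordinary TCCA for $\rho_c<\rho<4R_0$. Our estimators involve global optimization or posterior integration, and we make no claim that they can be computed efficiently.

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 2

Assume first that $A<1/2$.

**The minimizer.** As $\varepsilon\to0$, $\Psi(\varepsilon\alpha)=\pi/2-(c+o(1))\varepsilon^A$ with $c>0$. Since $\Psi\ge\pi/2$ on the boundary, any minimizer $p$ is interior and has $\Psi(p)<\pi/2$.

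Also $p\ne\alpha$. Indeed, if $R_0<1$, then along $p_i=\alpha_i+\varepsilon(\alpha_iR_0-\sqrt{\alpha_i})$ the right derivative of $\Psi$ is
$$\sqrt{m-R_0^2}-\frac{m-R_0^2}{\sqrt{1-R_0^2}}<0.$$
So $\Psi$ is smooth at $p$. Put
$$\sin\Theta=e^{-K(p)},\qquad \sin\varphi=\sum_i\sqrt{p_i},\qquad v=\frac{1-A}{1-\sum_ip_i},\qquad t=\frac{\cot\Theta}{\sqrt v\cos\varphi}.$$
Then $\Psi(p)=\pi/2-(\Theta-2\varphi)$, so $\Theta>2\varphi$ and $r_*=\cos(\Theta-2\varphi)$.

The first-order conditions read $\alpha_i-vp_i=t\sqrt{vp_i}$, that is, $\sqrt{vp_i}=a_i(t)$. Summing them gives
$$R=\sqrt v\sin\varphi,\qquad 1-v=tR=\cot\Theta\tan\varphi=\sum_i\alpha_iq_i. \tag{5}$$
It follows that $\sin(\Theta-2\varphi)=\sin\Theta\,[1-2R(R+t)]$. Since $R(R+t)>\sum_ia_i(a_i+t)=A$, we obtain $2\sqrt{A(1-A)}<r_*<1$.

**Upper bound.** For $0<\vartheta<\Theta-2\varphi$, the exponent in Proposition 6(a) is $K(p)+\log\sin(\vartheta+2\varphi)<0$. Lemma 9(c) removes the restriction on the norms.

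**Lower bound.** Take $\Gamma$ as in Section 5, with these $v,\Theta$, and take $\omega=\varphi$. By (4) and (5), $tB=I-\Gamma^{-1}$. The eigenvalues of $I-\Gamma$ are
$$\lambda=1-v(1-\cos\Theta)\in(0,1),\qquad -\theta\lambda=1-v(1+\cos\Theta),$$
which defines $\theta$. Here $\theta>0$, because $v>1-\cot\Theta\tan(\Theta/2)=1/(1+\cos\Theta)$.

Let $h(S)=\frac12[L(\lambda S)+L(-\theta\lambda S)]$. We check the three hypotheses of Lemma 10.

First, since $V_1,V_2$ are unit vectors, $h'(1)=\frac12\operatorname{tr}[(I-\Gamma^{-1})^2\Gamma]=t^2$.

Second, by (5) and $1-q_i=vp_i/\alpha_i$,
$$h(1)=-(1-v)-\log v+K(p)=\sum_i\alpha_iL(q_i).$$

Third,
$$\frac{q_i^2}{2(1-q_i)}\ge\frac{\alpha_iq_i^2}{1-q_i}=h'(1)\ge\frac{\lambda^2}{2(1-\lambda)},$$
so $q_i\ge\lambda$. Hence $(1-\theta)\lambda=2\sum_i\alpha_iq_i\ge2A\lambda$.

Put $\Delta=(\Gamma-I)/\prod_iq_i$. Lemma 10 and (3) give $I+\Delta\succ0$ and $\max F_\Delta=0$. In the notation of that lemma, $tB$ has eigenvalues $-y_\pm$ at $S=1$. Thus $\beta=P_2/P_1$, and the lemma also gives $(1+\beta)\chi\le1$.

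Now $\gamma_1+RV_1=\sqrt v\cos\varphi\,(\cos\varphi\,e+\sin\varphi\,e^\perp)$. So the two vectors in Proposition 8 make the angle $\Theta-2\varphi$. The event in that proposition holds w.h.p. under $\mathbb P_\Delta$. By Proposition 7 and (2), it has $\mathbb P_0$-probability $e^{-o(n)}$.

Moving the data by $\varepsilon\sqrt n$ moves every score vector by at most $\varepsilon$. Gaussian concentration therefore gives the lower bound, with exponentially small failure probability.

If $A\ge1/2$, restrict the loadings to subtensors whose aspect ratios sum to $A'<1/2$. Then let $A'\uparrow1/2$ in the bound $2\sqrt{A'(1-A')}$. ∎

### A.2 Proof of Proposition 6

Let $k(t)$ be as in Lemma 9. Take $\omega=\varphi$ in case (a) and $\omega=0$ in case (b). For $t\ge0$, $x>0$ and $\nu\ge\nu_0$,
$$k(t)\le\kappa+\ell(x)+tx\sin\omega+t\nu\sin(\varphi-\omega). \tag{6}$$
In case (b), this follows by choosing $a=\sqrt{\alpha_i(1-q_i)}$ in the definition of $k$. In case (a), choose $a=x\sqrt{p_i}$ and use
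$$\sum_i\alpha_i\ell\Big(x\sqrt{\tfrac{p_i}{\alpha_i}}\Big)+(1-A)\,\ell\Big(x\sqrt{\tfrac{1-\sum p_i}{1-A}}\Big)=\ell(x)+\tfrac12K(p).$$

Let $\gamma\sim N(0,I_n/n)$. Say that a random compact set $\mathcal S\subset\mathbb R^n\setminus\{0\}$, independent of $\gamma$, has *type* $(\kappa',\varphi')$, with $\kappa',\varphi'\ge0$, if for all $u>0$,
$$\limsup\tfrac1n\log\mathbb P(\angle(\gamma,\mathcal S)\le u)\le\kappa'+\log\sin\big((u+\varphi')\wedge\tfrac\pi2\big).$$
We claim that, for a view $s$ independent of such a set,
$$\limsup\tfrac1n\log\mathbb P\big(\exists\sigma:\|Z_s\|\in[\nu_0,\nu_1],\ \angle(Z_s,\mathcal S)\le\vartheta\big)\le\kappa+\kappa'+\log\sin\big((\vartheta+\varphi+\varphi')\wedge\tfrac\pi2\big). \tag{7}$$
A single point has type $(0,0)$. By (7) and rotation invariance, the set of scores of view 2 with norm in $[\nu_0,\nu_1]$ then has type $(\kappa,\varphi)$. A second application of (7) proves the proposition.

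To prove (7), we may assume $\Theta=\vartheta+\varphi+\varphi'<\pi/2$. Cover $[\nu_0,\nu_1]$ by finitely many intervals $[\nu,\nu+\varepsilon]$. For one of them, let $\mathcal C$ be the set of vectors with norm in that interval and angle at most $\vartheta$ from $\mathcal S$.

Let $\psi$ be $\angle(\gamma,\mathcal S)-\vartheta$, truncated to $[0,\pi/2-\vartheta-\varphi']$. Each point of $\mathcal C$ makes angle at least $\psi$ with $\gamma$. Projecting the planar vector $\nu(\cos\psi,\sin\psi)-(\|\gamma\|,0)$ on $(-\sin\omega,\cos\omega)$ gives
$$\operatorname{dist}(\gamma,\mathcal C)\ge\|\gamma\|\sin\omega+\nu\sin(\psi-\omega)-\varepsilon.$$
The norm $\|\gamma\|$ is independent of $\psi$ and has large deviation rate $\ell$. Apply Lemma 9(b) and (6), and partition the range of $\psi$ finely. The exponent is at most
$$\kappa+\kappa'+t\varepsilon+\sup_\psi\big\{t\nu[\sin(\varphi-\omega)-\sin(\psi-\omega)]+\log\sin(\vartheta+\varphi'+\psi)\big\}.$$

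Choose $t$ so that $t\nu\cos(\varphi-\omega)=\cot\Theta$. Put $b=\vartheta+\varphi'+\psi$ and $b_0=\vartheta+\varphi'+\omega$. The derivative of the expression in braces has the sign of
$$\frac{\cot b}{\cos(b-b_0)}-t\nu=\frac1{\sin b\,(\cos b_0+\tan b\sin b_0)}-t\nu.$$
This decreases in $\psi$ and vanishes at $\psi=\varphi$. So the supremum equals $\log\sin\Theta$. Let $\varepsilon\to0$. ∎

### A.3 Proof of Proposition 7

Write $D(n,d)$ for the divergence with $n$ samples and dimensions $d$. Add to the observations a uniform $h\in[0,T]$ and vectors $Y_{si}\sim N(\sqrt h\,U_{si}^*,I)$. Let $D^T$ be the divergence from the law under which everything except $h$ is standard Gaussian. Then $0\le D^T-D\le mT$.

Let $\bar U_{si}$ be the posterior means, $Q_{si}=\|\bar U_{si}\|^2$, and $C$ the posterior covariance of $\sigma^*$. The Gaussian channel identity $\frac d{dh}\mathbb E\operatorname{tr}C=-\mathbb E\|C\|_F^2$ gives, after averaging over $h$,
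$$\mathbb E\|C\|_F^2\le2m/T. \tag{8}$$

**Adding a sample.** Fix $\delta>0$. For $T$ large, uniformly in $n$ and $d$,
$$D^T(n+1,d)-D^T(n,d)\le\mathbb EH(\mathbf Q)+\delta. \tag{9}$$
To see this, let $\Lambda$ be the density of $N(0,I+\Delta)$ with respect to $N(0,I)$. Let $z(\sigma)\in\mathbb R^2$ be the scores of a fresh standard Gaussian pair of tensors. Write $\mathbb E'$ for expectation over that pair and $\langle\cdot\rangle$ for the posterior average. The left side of (9) is the mean of
$$\mathbb E'\big[\langle\Lambda(z(\sigma))\rangle\log\langle\Lambda(z(\sigma))\rangle\big].$$
By convexity this quantity is at most $H(\mathbf 1)$. By (8) and compactness, it suffices to show that it tends to $H(\mathbf q)$ along any sequence of posteriors with $\|C\|_F\to0$ and $\mathbf Q\to\mathbf q$.

For independent posterior draws $\sigma,\sigma'$, both $U_{si}^\top U'_{si}$ and $U_{si}^\top\bar U_{si}$ tend to $q_{si}$. Let $\bar z$ be the scores at the posterior means. Then $(z(\sigma),z(\sigma'),\bar z)$ converges in law to $(\zeta+\xi,\zeta+\xi',\zeta)$, where $\zeta\sim N(0,\mathbf M)$ and $\xi,\xi'\sim N(0,I-\mathbf M)$ are independent. Expanding the square shows that
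$$\langle f(z(\sigma))\rangle-\mathbb E_\xi f(\bar z+\xi)\to0\quad\text{in }L^2$$
for every bounded Lipschitz $f$.

Now $\Lambda\in L^r(N(0,I))$ for some $r>1$. By approximation and Jensen's inequality, $\langle\Lambda(z(\sigma))\rangle$ is bounded in $L^r$ and converges in law to $\mathbb E_\xi\Lambda(\zeta+\xi)$. The latter is the density of $N(0,\mathbf M+\mathbf M\Delta\mathbf M)$ with respect to $N(0,\mathbf M)$. The divergence between these two laws is $H(\mathbf q)$, which proves (9).

**Removing a dimension.** In each view, reveal a uniform unit vector $w_s\perp U_{si}^*$. Given $(w_1,w_2)$, the observations consist of the model with dimensions $d-e_i$ and independent noise. Since $w_1,w_2$ are independent,
$$D^T(n,d-e_i)-D^T(n,d)=I(w_1,w_2;\mathrm{obs})\ge\sum_sI(w_s;\mathrm{obs}).$$
Let $\hat U_s$ be any unit-vector estimator and $x_s=\mathbb E[\langle\hat U_s,U^*_{si}\rangle^2\mid\mathrm{obs}]$. Multiply $w_s$ by an independent chi variable with $d_i$ degrees of freedom, so that it becomes standard Gaussian. Given the observations, its component along $\hat U_s$ has second moment $d_i(1-x_s)/(d_i-1)$.

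A law with second moment $1-x$ has divergence at least $L(x)/2$ from $N(0,1)$. Put $L_\delta(x)=L((x-\delta)_+)$. For $d_i>1+1/\delta$ we obtain
$$D^T(n,d-e_i)-D^T(n,d)\ge\tfrac12\sum_s\mathbb EL_\delta(x_s). \tag{10}$$
This also holds without side information. The normalized posterior mean has $x_s\ge Q_{si}$. Moreover, $\mathbb EL_\delta(Q_{si})$ can only increase when a dimension is removed, because removal reveals information and $L_\delta(\|\cdot\|^2)$ is convex.

**Summation.** Let $N_i\in\{\lfloor\alpha_i\rfloor,\lfloor\alpha_i\rfloor+1\}$ be independent with means $\alpha_i$. Let $F^\delta$ be $F_\Delta$ with $L_\delta$ in place of $L$. For large dimensions, (9) and (10) give
$$D^T(j+1,d)-\mathbb ED^T(j,d-N)\le\mathbb E_{j,d}F^\delta(\mathbf Q)+\delta. \tag{11}$$
Starting from $(n,d)$, take $\lfloor(1-\varepsilon)n\rfloor$ independent steps of this kind. Stop early if some dimension falls below $\varepsilon\alpha_in/2$, which has vanishing probability. Since $D^T(j,\cdot)\le jH(\mathbf 1)+mT$,
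$$\limsup D(n,d)/n\le\max F^\delta+\delta+\varepsilon H(\mathbf 1).$$
By uniform continuity of $H$, $\max F^\delta\to\max F_\Delta$ as $\delta\to0$. ∎

### A.4 Proof of Proposition 8

Condition on $\sigma^*$. Regard each view, divided by $\sqrt n$, as a tensor $W$ with slots $0,\dots,m$, where slot $0$ indexes the samples. For each view we build vectors $x_j^k$, starting from $x_j^{-1}=0$, $x_0^0=0$ and $x_i^0=\sqrt{q_i}\,U_i^*$. Here $i\ge1$, and we suppress the view index. Put
$$w_j^k=\bigotimes_{l\ne j}x_l^k-\bigotimes_{l\ne j}x_l^{k-1}.$$
Let $E_i^k$ be the span of $x_i^0,\dots,x_i^k$. Let $E_0^k$ be the span of the vectors $\xi_0^l$, $l<k$, of both views. Define $\xi_j^k$ by contracting $W$ with $w_j^k$ and projecting onto $(E_j^k)^\perp$. Then set
$$x_i^{k+1}=x_i^k+\sqrt{\frac{1-q_i}{\alpha_i}}\,\xi_i^k,\qquad \gamma^{k+1}=\sum_{l\le k}\xi_0^l,\qquad x_0^{k+1}=\gamma^{k+1}B.$$
In the last two formulas, the two views form the columns of an $n\times2$ matrix.

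**Conditioning.** Each increment $x_j^{k+1}-x_j^k$ is orthogonal to $E_j^k$. Consequently, within a view, the subspaces $(E_j^k)^\perp\otimes w_j^k$ are mutually orthogonal. Step $k$ reveals exactly the components of $W$ in the subspaces with index $k$, and these subspaces are determined by earlier steps.

Step $0$ reveals the planted scores. For $k\ge1$, given the past, the $\xi_j^k$ are therefore independent centered Gaussians on $(E_j^k)^\perp$, with variance $\|w_j^k\|^2/n$ per coordinate. Also,
$$\|w_j^k\|^2=\prod_{l\ne j}\|x_l^k\|^2-\prod_{l\ne j}\|x_l^{k-1}\|^2.$$
By induction, $\|x_j^k\|^2\to o_j^k$ in probability and the Gram matrix of $\gamma^{k+1}$ tends to $\Gamma-(1-O^k)I$, where $O^k=\prod_{i\ge1}o_i^k$ and
$$o_0^{k+1}=1-\beta(1-O^k),\qquad o_i^{k+1}=q_i+(1-q_i)\prod_{j\ne i}o_j^k.$$

**Convergence.** Starting from $(0,q_1,\dots,q_m)$, these sequences increase to limits $1-\epsilon_j\le1$. Suppose $\epsilon=\sum_{i\ge1}\epsilon_i>0$. Then all $\epsilon_j$ are positive, $\epsilon_0\le\beta\epsilon$, and
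$$\epsilon_i<(1-q_i)(\epsilon_0+\epsilon-\epsilon_i).$$
Thus $\epsilon_i<\chi_i(1+\beta)\epsilon$, and summing contradicts the hypothesis. So $o_j^k\to1$ for all $j$.

**The scores.** Contract $W$ with $u=\bigotimes_{i\ge1}x_i^k=\sum_{l\le k}w_0^l$. The part of $W$ revealed before step $k$ is
$$\sum_j\sum_{l<k}\xi_j^l\otimes w_j^l/\|w_j^l\|^2,$$
where terms with $w_j^l=0$ are omitted. The terms with $j=0$ contribute $\gamma^k$. For $j=i\ge1$, we have $\langle\xi_i^l,x_i^k\rangle/\|w_i^l\|^2\to a_i$. These terms telescope to
$$a_i\,x_0^{k-1}\prod_{j\ne0,i}\|x_j^{k-1}\|^2+o(1).$$

For a unit vector $V\perp E_0^k$, the tensors $V\otimes w_0^l$ with $l<k$ lie in the revealed subspaces. So the unrevealed part contributes a vector of squared norm at most $\|w_0^k\|^2+o(1)=O^k-O^{k-1}+o(1)$.

Letting $n\to\infty$ and then $k\to\infty$, the scores of the normalized $x_i^k$ equal $\gamma^k(I+RB)+o(1)$, and the Gram matrix of $\gamma^k$ tends to $\Gamma$. ∎

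### A.5 Proof of Theorem 3

**Below the threshold.** If $\rho\le\rho_c$, then $\max F_\rho=0$. Proposition 7 and (3) give $D(n,d)=o(n)$. By (2) and Theorem 2, $\hat\rho_n\to r_*$.

Removing dimensions can only improve the optimal accuracy. So (10) and Jensen's inequality give, for any $\rho$,
$$D(n,d-\lfloor\varepsilon n\rfloor e_i)-D(n,d)\ge\lfloor\varepsilon n\rfloor L_\delta(\mathrm{Acc}_i). \tag{12}$$
The threshold $\rho_c$ is continuous in $\alpha$. For $\rho<\rho_c$ and small $\varepsilon$, the left side is therefore $o(n)$. This proves (a).

**The maximizer.** Let $\rho>\rho_c$ and $F^*=\max F_\rho>0$. Any maximizer is interior. With $c=\rho\prod_iq_i$, it satisfies
$$\frac{\alpha_iq_i^2}{1-q_i}=\frac{c^2}{1-c^2}=:t^2.$$
Thus $q=q(t)$ and $g(t)=\rho^2$.

By (1), $g'$ has the sign of $1/\chi-2(1+t^2)$. With $\tau=t^2$, each function
$$1/\chi_i=2+\frac{\tau+\sqrt{\tau^2+4\alpha_i\tau}}{2\alpha_i}$$
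is strictly concave in $\tau$. So is $1/\chi$, since the harmonic mean is concave and increasing. Hence $g$ has at most one interval of increase. As $g(0+)=\infty$ and $g(\infty)=1$, the set $\{g<\rho^2\}$ is a bounded interval.

The function $F_\rho(q(t))$ increases exactly on that interval, which is nonempty because $F^*>0$. So the unique maximizer is $q=q(t_\rho)$, and
$$2(1+t_\rho^2)\chi(t_\rho)\le1. \tag{13}$$
Also, $t_\rho$ exceeds the minimizer of $g$, which proves the last claim in (b).

**The divergence.** Write $t=t_\rho$. Take $v=1$, $\cos\Theta=c$ and $\omega=0$. Then $\cot\Theta=t$ and $\beta=1+2t^2$, so Proposition 8 applies to $\mathbb P_\rho$ by (13). The vectors $\gamma_s+RV_s$ have length $\nu=\sqrt{1+R^2}$, and each is turned toward the other by $\varphi=\arctan R$.

Since $1/\prod_iq_i\ge1+R/t$, we have $1>\rho^2\ge(t+R)^2/(1+t^2)$. Thus $2Rt<1-R^2$, which means $2\varphi<\Theta$. For a large constant $\nu_1$, let
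$$E_\varepsilon=\{\exists\sigma:\ \|Z_1\|,\|Z_2\|\in[\nu-\varepsilon,\nu_1],\ \angle(Z_1,Z_2)\le\Theta-2\varphi+\varepsilon\}.$$
Propositions 8 and 6(b) give
$$\mathbb P_\rho(E_\varepsilon)\to1,\qquad \lim_{\varepsilon\to0}\limsup_n\frac1n\log\mathbb P_0(E_\varepsilon)\le\sum_i\alpha_iL(q_i)+\log\sin\Theta=-F^*. \tag{14}$$
Together with (2) and Proposition 7, this proves $D/n\to F^*$.

Let $f(b,\alpha)$ be the limit of $D(\lfloor bn\rfloor,\lfloor\alpha n\rfloor)/n$. It is homogeneous of degree one. Since the maximizer is unique, $f$ is differentiable at $(1,\alpha)$, with $\partial f/\partial\alpha_i=-L(q_i)$. Hence (12) gives $\limsup\mathrm{Acc}_i\le q_i$.

**An estimator with side information.** Run the walk in (11) for $\lfloor\varepsilon n\rfloor$ steps, starting from $(1-\varepsilon)n$ samples and dimensions $(1+2\varepsilon)\alpha n$, rounded down. Its dimensions stay above $d$ w.h.p. The total decrease of $D^T/n$ tends to
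$$f(1-\varepsilon,(1+2\varepsilon)\alpha)-f(1-2\varepsilon,(1+\varepsilon)\alpha)=\varepsilon F^*+o(\varepsilon).$$
So for small $\varepsilon,\delta$ and large $T,n$, there is a state $n'\le(1-\varepsilon)n$, $d'\ge d$ at which $\mathbb EF^\delta(\mathbf Q)$ is arbitrarily close to $F^*$.

By (3), $(q,q)$ is the unique maximizer of $F_\Delta$, so $\mathbf Q$ is close to it in probability. By (8), $\langle\bar U_{si},U_{si}^*\rangle$ is close to $Q_{si}$. Thus, for any $\eta>0$, we can arrange that the normalized posterior means satisfy
$$\langle\hat U_{si},U_{si}^*\rangle^2\ge q_i-\eta\quad\text{for all }s,i \tag{15}$$
with probability at least $1-\eta$.

We simulate the model $(n',d')$ from $n'$ of our samples by padding with noise and rotating each mode at random. Rotating the estimates back, projecting and normalizing preserves (15).

**Removing the side information.** With probability at least $1-2\eta$ over $\sigma^*$ and the simulated data, (15) has conditional probability at least $1/2$. The conditional density of $Y$ with respect to pure noise has second moment at most $e^{2mT}$. By Cauchy–Schwarz, if we supply pure noise in place of $Y$, then (15) still has conditional probability at least $e^{-2mT}/4$.

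Repeat this $\lceil\log n\rceil$ times. Select the candidate with the largest absolute sample covariance on the unused samples. These absolute covariances estimate $\rho\prod_{s,i}|\langle\hat U_{si},U_{si}^*\rangle|$ with uniform error $o(1)$. So the selected candidate satisfies
$$\prod_{s,i}\langle\hat U_{si},U_{si}^*\rangle^2\ge\prod_{s,i}(q_i-\eta)-o(1)$$
with probability at least $1-2\eta-o(1)$. The AM–GM inequality and $\eta\to0$ give $\liminf\sum_i\mathrm{Acc}_i/q_i\ge m$. With the upper bounds, this proves (b). ∎

### A.6 Proof of Theorem 4

By Lemma 9(c), we may choose $\nu_1$ so that w.h.p. all scores have norm below $\nu_1-1$ under both laws. Choose $\varepsilon$ so small that $\mathbb P_0(E_{2\varepsilon})\to0$. Then (14) proves feasibility and the claim about testing. It also shows that w.h.p. every solution $\hat\sigma$ witnesses $E_\varepsilon$.

Replace $Z_s(\sigma^*)$ in the data by an independent $N(0,I/n)$ vector. The new data have law $\mathbb P_0$. W.h.p., $Z_s(\hat\sigma)$ moves by at most $2|\langle\hat{\mathcal U}_s,\mathcal U_s^*\rangle|$. If this inner product is smaller than a suitable $\eta(\varepsilon)$, the new data lie in $E_{2\varepsilon}$. That event has vanishing probability. ∎

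### A.7 Proof of Theorem 5

For $\mathbf q=(q_{si})$, put
$$x=\prod_{s,i}\sqrt{q_{si}},\qquad c=\rho x,\qquad R_s=\sum_i\sqrt{\alpha_i(1-q_{si})},\qquad \bar\Psi=\arcsin c+\sum_s\arcsin R_s.$$
Since $R_s\le\frac14\sqrt{1-x^2}$ and $\rho<1$, we have $\bar\Psi<\pi/2$.

**Upper bound.** Fix $\mathbf q$, condition on the planted scores, and apply Lemma 9(a) with $t=0$ to each view in turn. At a cost of a factor $4^m$ in probability, the scores of loadings with $\langle U_{si},U^*_{si}\rangle=\sqrt{q_{si}}$ may be replaced by arbitrary vectors within $R_s+o(1)$ of a Gaussian pair. That pair has limiting norms one and limiting correlation $c$.

So w.h.p. all such loadings have $\|Z_s\|\ge1/2$ and $|\rho_n(\sigma)|\le\sin\bar\Psi(\mathbf q)+o(1)$. By Lemma 9(c) and multilinearity, the scores are Lipschitz in $\sigma$. A finite grid therefore makes the bound uniform in $\mathbf q$.

**The maximizer.** At a maximizer, $\bar\Psi\ge\bar\Psi(\mathbf 1)=\arcsin\rho$. Hence
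$$\arcsin c\ge\arcsin\rho-2\arcsin(\rho/4)\ge\rho/2.$$
So no $q_{si}$ is $0$. None is $1$, because the derivative there is $-\infty$. The first-order conditions give $q_{si}=q_i(t_s)$, with
$$\frac{t_s}{\sqrt{1-R(t_s)^2}}=\frac c{\sqrt{1-c^2}}.$$
The left side increases in $t_s$, since $t\chi\le R\le1/4$. Thus $t_1=t_2=t\ge1.9R_0$. For all $t$ in this range,
$$\chi\le A/t^2\le0.28,\qquad \chi t^2\le\tfrac1{16},\qquad tR\le\tfrac1{16}. \tag{16}$$
The remaining equation is
$$\rho^2=\frac{t^2}{(t^2+1-R^2)\prod_iq_i(t)^2}. \tag{17}$$
The derivative of its right side has the sign of $(1-R^2)(1-2\chi)-\chi(2t^2+tR)$, which is positive by (16). So the maximizer is unique, and it has the form $(\hat q,\hat q)$.

**Lower bound.** Take $v=1$, $\cos\Theta=c$ and $\omega=\arcsin R$. By (4), $1+\beta=2(1+t^2+tR)$, so (16) gives $(1+\beta)\chi<1$. Proposition 8 yields the limiting correlation $\cos(\Theta-2\omega)=\sin\Psi_\rho(\hat q)$. The uniform upper bound now forces the squared alignments to converge to $\hat q$.

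Finally, take $1-q_i=\sqrt{\alpha_i}/(2R_0)$ in the definition of $\rho_c$. Then $\prod_iq_i\ge1/2$ and $\sum_i\alpha_iL(q_i)\le2R_0^2/e$, so $\rho_c^2\le16R_0^2/e<\rho^2$. Equation (17) gives $g(t)<\rho^2$, hence $t<t_\rho$. ∎

## Appendix B. Technical Lemmas

**Lemma 9.** *Let $W$ be an $n\times\prod_id_i$ matrix with i.i.d. $N(0,1/n)$ entries. Let $\mathcal U$ range over unit rank-one tensors, let $\mathcal C\subset\mathbb R^n$ be closed, and let $t\ge0$. Let $\gamma\sim N(0,I_n/n)$, and let $b_i$ be the norms of $N(0,I_{d_i-1}/n)$ vectors, all independent.*

*(a) Fix $\mathcal U^*$ and $q\in[0,1]^m$, and let $\Pi$ project onto $(\mathcal U^*)^\perp$. With $\Phi$ the normal distribution function,*
$$\mathbb P\big(\exists\,\mathcal U:\langle U_i,U_i^*\rangle=\sqrt{q_i}\ \forall i,\ W\Pi\mathcal U\in\mathcal C\big)\le\frac{\mathbb P\Big(\operatorname{dist}\big(\sqrt{1-\prod q_i}\,\gamma,\mathcal C\big)\le\sum_i\sqrt{1-q_i}\,(b_i-t)\Big)}{\Phi(-t\sqrt n)^m}.$$

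*(b) Put $k(t)=\sum_i\min_{a>0}\{ta+\alpha_i\ell(a/\sqrt{\alpha_i})\}$. Uniformly in $\mathcal C$,*
$$\mathbb P(\exists\,\mathcal U:W\mathcal U\in\mathcal C)\le e^{nk(t)+o(n)}\,\mathbb Ee^{-nt\operatorname{dist}(\gamma,\mathcal C)}.$$

*(c) Outside an event of exponentially small probability, $\max\|W\mathcal U\|$ is bounded by a constant, as are the scores under any $\mathbb P_\Delta$. If $A<1$, then $\min\|W\mathcal U\|$ is likewise bounded away from zero.*

*Proof.* (a) By exhaustion, we may assume $\mathcal C$ is compact. Let $\zeta_i\sim N(0,1/n)$, and let $g_i\sim N(0,I/n)$ on $(U_i^*)^\perp$. With outer index $(\mathcal U,z)$, $z\in\mathcal C$, and inner index a unit vector $V$, put
$$X=\langle V,W\Pi\mathcal U\rangle+\sum_i\sqrt{1-q_i}\,\zeta_i,\qquad Y=\sqrt{1-\textstyle\prod q_i}\,\langle V,\gamma\rangle+\sum_i\langle U_i,g_i\rangle.$$
With $r_i=\langle U_i,U_i'\rangle$,
$$n(\mathbb EXX'-\mathbb EYY')=\sum_i(1-r_i)-\langle V,V'\rangle\Big(1-\prod_ir_i\Big)\ge0,$$
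with equality if $U_i=U_i'$ for all $i$. Apply Lemma 1 with $\lambda=-\langle V,z\rangle+t\sum_i\sqrt{1-q_i}$. The event for $Y$ is the one on the right of (a). The event for $X$ contains the one on the left, intersected with $\{\zeta_i\le-t\ \forall i\}$.

(b) Add one coordinate to each mode and use (a) with $q=0$. Bound the indicator on the right by $\exp\{nt[\sum_i(b_i-t)-\operatorname{dist}(\gamma,\mathcal C)]\}$. By Laplace's method, mode $i$ contributes the exponent
$$\max_{b>0}\{tb-\alpha_i\ell(b/\sqrt{\alpha_i})\}-t^2/2.$$
The maximum is at $b=a_i+t$. The resulting value is $ta_i+\alpha_i\ell(a_i/\sqrt{\alpha_i})$, which is the $i$th term of $k(t)$.

(c) With $\mathcal C=\{\|z\|\ge\nu_1\}$ and $t=1$, the exponent in (b) is at most $O(1)-\nu_1$. Planting changes the scores by a bounded amount. With $\mathcal C=\{\|z\|\le1/t\}$, the exponent is at most $(A-1)\log t+O(1)$. Take $\nu_1$ and $t$ large. ∎

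For the last lemma, fix $\lambda,\theta\in(0,1)$. For $0\le S<1/\lambda$, put
$$h(S)=\tfrac12[L(\lambda S)+L(-\theta\lambda S)],\qquad y_+=\frac{\lambda S}{1-\lambda S},\qquad y_-=\frac{-\theta\lambda S}{1+\theta\lambda S},$$
$$P_1=\sum_\pm\frac{y_\pm^2}{1+y_\pm},\qquad P_2=\sum_\pm y_\pm^2,\qquad P_3=\sum_\pm y_\pm^3.$$

**Lemma 10.** *Suppose $h'(1)=t^2$, $h(1)=\sum_i\alpha_iL(q_i(t))$ and $2A\le1-\theta$. Put $M=\prod_iq_i(t)$. Then $M>\lambda$, we have $\chi(t)\le P_1/(P_1+P_2)$ at $S=1$, and*
$$h\Big(\prod_iq_i'/M\Big)\le\sum_i\alpha_iL(q_i')\qquad\text{for all }q'\in[0,1)^m.$$

*Proof.* Use $\tau=Sh'(S)=P_1/2$ as the variable. It increases from $0$ to $\infty$ with $S$. Since $S\,dy_\pm/dS=y_\pm(1+y_\pm)$,
$$\hat\chi:=\frac{d\log S}{d\log\tau}=\frac{P_1}{P_1+P_2},\qquad \hat E:=-\frac{d\log\hat\chi}{d\log\tau}=\frac{P_1\,(P_2+2P_3-P_2^2/P_1)}{(P_1+P_2)^2}.$$
Evaluate $q_i$ and $\chi_i$ at $\sqrt\tau$. From $\alpha_i/\tau=\chi_i(1-\chi_i)/(1-2\chi_i)^2$ we get
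$$E:=-\frac{d\log\chi}{d\log\tau}=\frac1\chi\sum_i\chi_i(1-\chi_i)(1-2\chi_i).$$

We claim that $E>\hat E$ wherever $\chi=\hat\chi$. By Hölder's inequality and $m\ge2$,
$$(\chi E)^2\,\frac A\tau\ge\Big(\sum_i\chi_i(1-\chi_i)\Big)^3>\chi^3(1-\chi)^3.$$
Where $\chi=\hat\chi$, this reads
$$E>\frac{P_1P_2^{3/2}}{\sqrt{2A}\,(P_1+P_2)^2}. \tag{18}$$
Next put $l=\lambda S$ and $T_\pm=y_\pm^2/(1+y_\pm)$. Then
$$P_2+P_3-\frac{P_2^2}{P_1}=\frac{T_+T_-}{P_1}(y_+-y_-)^2\le T_-(y_+-y_-)^2=\frac{\theta^2(1+\theta)^2\,l(1-l)}{(1+\theta l)^3}\,y_+^3\le\frac\theta2\,y_+^3.$$
The last step uses $4(1+\theta)l(1-l)\le(1+\theta l)^2$. Since $P_3\le y_+^3\le P_2^{3/2}$,
$$P_2+2P_3-\frac{P_2^2}{P_1}\le\Big(1+\frac\theta2\Big)P_2^{3/2}\le\frac{P_2^{3/2}}{\sqrt{1-\theta}}\le\frac{P_2^{3/2}}{\sqrt{2A}}.$$
With (18), this proves the claim. Hence $\chi-\hat\chi$ has at most one zero, where it changes from positive to negative.

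Now define
$$G(\tau)=\sum_i\alpha_iL(q_i)-h(S),\qquad u(\tau)=\log\frac{\prod_iq_i}{MS}.$$
By (1), $G'=\tau u'=\chi-\hat\chi$. Also $G(0+)=G(t^2)=0$ and $u(t^2)=0$. By Rolle's theorem, the zero of $\chi-\hat\chi$ exists and lies in $(0,t^2)$. Therefore $G\ge0$ on $(0,t^2]$, while on $(t^2,\infty)$ the function $u$ is negative and decreasing. In particular, $\chi<\hat\chi$ at $t^2$. Letting $\tau\to\infty$ gives $\log(\lambda/M)<0$.

Finally, suppose that $h(\prod_iq_i'/M)-\sum_i\alpha_iL(q_i')$ had a positive maximum. It would be attained in the interior. The first-order conditions would give $q'=q(\sqrt\tau)$ with $u(\tau)=0$. Then $\tau\le t^2$, and the maximum would equal $-G(\tau)\le0$, a contradiction. ∎
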